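\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\fd}{\mathfrak d}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\top}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Sel}{Sel}
\DeclareMathOperator{\Cl}{Cl}
\DeclareMathOperator{\Tr}{Tr}
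\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\adj}{adj}

\title[Sharp asymptotics for rational cospectrality]{Sharp asymptotics for rational cospectrality of random matrices with large entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 15B36, 05C50, 11C20, 11E12}
\keywords{Cospectral, rational orthogonal matrix, Godsil--McKay switching, Krylov space, unimodular lattice}

\begin{document}
\begin{abstract}
Consider a symmetric $n\times n$ matrix with independent uniform entries in $\{1,\ldots,k\}$, where first $k$ and then $n$ tends to infinity. We determine the probability that some rational orthogonal matrix, with no bound on its denominator, conjugates it into a new integer matrix. This probability is asymptotic to $\binom n4 2^{-n}$, and it has a complete asymptotic expansion whose $d$th term is a polynomial in $n$ times $d^{-n}$. The same expansion holds when the orthogonal matrix may have entries in any number field of degree below $2^{n-1}$. Almost surely in the limit, the only cospectral mates left out require degree exactly $2^{n-1}$.

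As an application, in the same iterated limit, we show that switching on four coordinates accounts for all but an exponentially small fraction of rational cospectrality. We also obtain the sharp asymptotic probability of generalized cospectrality.
\end{abstract}
\maketitle

\section{Introduction}
Kac's question about hearing the shape of a drum \cite{kac} has a discrete counterpart: do the eigenvalues of a symmetric integer matrix determine the matrix? There are many counterexamples, but they are believed to be rare in high dimension. This is the content of Haemers' conjecture for graphs \cite{haemers} and of Vu's conjecture for sign matrices \cite{vu}.

One would also like to know how rare the counterexamples are, and where they come from. The simplest general construction is Godsil--McKay switching on four vertices \cite{gm}. Haemers and Spence \cite{hs} used it to show that a proportion of order at least $n^42^{-n}$ of all $n$-vertex graphs have a cospectral mate. A matching upper bound would say that all other sources of cospectrality together are no more productive than this one.

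Van Werde \cite{vw} proposed a model in which exact computations are possible. Let $X_k$ be a symmetric $n\times n$ matrix whose upper-triangular entries are independent and uniform on $\{1,\ldots,k\}$, and let $k\to\infty$. For each fixed rational orthogonal matrix $Q$, he found the limiting probability that $Q^\T X_kQ$ is integral. He summed over $Q$ for $n\leq3$ and left larger dimensions, as well as denominators that grow with $k$, as open problems. His later experiments \cite{vw2} show a probability of rational cospectrality that peaks near $n=7$ and then falls, which led him to suggest an integer version of Haemers' conjecture.

We prove the rational case of this suggestion in Van Werde's model and find the exact rate. The limiting probability of rational cospectrality is asymptotic to $\binom n42^{-n}$, which is the contribution of switching on four coordinates. Denominators are unrestricted. In fact, the result covers all number fields of degree below $2^{n-1}$ simultaneously.

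\subsubsection*{Outline}
Section \ref{sec:main} contains the main theorem, Section \ref{sec:appl} its applications, and Section \ref{sec:related} a comparison with earlier work. These results are proved in Sections \ref{sec:proof} and \ref{sec:proofappl}, apart from an exchange of limits that is justified in Section \ref{sec:exchange}.

\subsection{Asymptotic formula}\label{sec:main}
Write $\Sym_n(R)$ for the symmetric $n\times n$ matrices over a ring $R$. A matrix $Q$ over a field is \emph{orthogonal} if $Q^\T Q=\mathrm{Id}$. As in \cite{vw2}, we sort cospectral pairs by the field needed to relate them.

\begin{definition}
A \emph{mate} of $X\in\Sym_n(\Z)$ is a matrix $Y\in\Sym_n(\Z)$ with the same characteristic polynomial that is not conjugate to $X$ by a signed permutation matrix. Its \emph{degree} is the least degree of a number field over which there is an orthogonal $Q$ with $Y=Q^\T XQ$. A mate of degree one is \emph{rational}.
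\end{definition}

\begin{theorem}\label{thm:main}
For every $n\geq5$ the limits
\begin{align*}
p_n^{\mathrm{rat}}&:=\lim_{k\to\infty}\PP(X_k\text{ has a rational mate}),\\
p_n&:=\lim_{k\to\infty}\PP(X_k\text{ has a mate of degree less than }2^{n-1})
\end{align*}
exist. There are polynomials $P_2,P_3,\ldots$ with rational coefficients and constants $C_D$ such that, for every fixed $D\geq2$, both limits are equal to
\begin{equation}\label{eq:expansion}
\sum_{d=2}^{D}\frac{P_d(n)}{d^{\,n}}+O_D\Bigl(\frac{n^{C_D}}{(D+1)^n}\Bigr)\qquad(n\to\infty).
\end{equation}
The first two polynomials are $P_2(n)=\binom n4$ and $P_3(n)=4\binom n3+32\binom n6$. In particular,
\[
p_n^{\mathrm{rat}}\sim p_n\sim\binom n4 2^{-n}.
\]
\end{theorem}

The bound $2^{n-1}$ is the natural boundary. With probability tending to one as $k\to\infty$, every mate of $X_k$ has degree $1$, $2$ or $2^{n-1}$, and in the last case the orthogonal matrix cannot be expressed by radicals (Lemma \ref{lem:dichotomy}). We do not bound the probability of mates of this last kind. The theorem therefore does not show that $X_k$ is determined by its spectrum. It also makes no assertion for bounded $k$.

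The main idea is to sum over a single column of $Q$, so that we never have to count the orthogonal matrices with a large denominator. If $Q^\T XQ$ is integral, then each column $x$ of $Q$ has integral moments $x^\T X^jx$. We expose $x,Xx,X^2x,\ldots$ one vector at a time over $\Z_p$, and find that this has probability at most $d^{-n}$ times a divisor function when $x$ has denominator $d$. The sum over rational unit vectors then converges, and the small volume of the high-dimensional sphere makes its tail negligible. What remains is evaluated with the formula of \cite{vw} and inclusion--exclusion.

The leading term has the following source.

\begin{example}\label{ex:switch}
Let $S$ be a set of four indices, with indicator vector $\one_S$. Let $Q_S$ and $Q_S'$ be the identity outside $S$, and act on $S$ by
\[
\frac12\begin{pmatrix}-1&1&1&1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix}
\quad\text{and}\quad
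\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},
\]
respectively. The first is the Godsil--McKay matrix. Call $S$ a \emph{switching set} of $X$ if
\begin{equation}\label{eq:switch}
X\one_S\equiv0\text{ or }\one_S\pmod2\qquad\text{and}\qquad\one_S^\T X\one_S\equiv0\pmod4.
\end{equation}
For each of the two matrices, the conjugate of $X$ is integral exactly when \eqref{eq:switch} holds; see Lemma \ref{lem:23}. This event has limiting probability $2^{-n}$. The resulting term $\binom n42^{-n}$ is largest at $n=7$ and $n=8$, in line with the peak observed in \cite{vw2}.
\end{example}

\subsection{Application to the structure of cospectral pairs}\label{sec:appl}
The proof also identifies the mates.

\begin{theorem}\label{thm:structure}
Let $n\geq5$. As $k\to\infty$, the probability that one of the following holds converges to $1-O(n^63^{-n})$.
\begin{enumerate}
\item The matrix $X_k$ has no switching set and no mate of degree less than $2^{n-1}$.
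\item The matrix $X_k$ has exactly one switching set $S$. Up to signed permutations it has exactly two mates of degree less than $2^{n-1}$, namely its conjugates by $Q_S$ and $Q_S'$.
\end{enumerate}
\end{theorem}

Conditionally on the existence of a rational mate, the second case thus has limiting probability $1-O(n^2(2/3)^n)$.

Following Johnson and Newman \cite{jn}, call a mate $Y$ of $X$ \emph{generalized} if $Y=Q^\T XQ$ for a real orthogonal $Q$ that fixes the all-ones vector. For this notion there is no restriction on the field, and the analogue of the Haemers--Spence lower bound is asymptotically exact.

\begin{corollary}\label{cor:generalized}
For $n\geq5$,
\[
\lim_{k\to\infty}\PP(X_k\text{ has a generalized mate})=\binom n42^{-n}+O(n^63^{-n}).
\]
\end{corollary}

We expect that the mates of degree $2^{n-1}$ do not change the leading term.

\begin{conjecture}
As $n\to\infty$, one has $\limsup_{k\to\infty}\PP(X_k\text{ has a mate})\sim\binom n42^{-n}$.
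\end{conjecture}

\subsection{Related work}\label{sec:related}
Van Werde \cite[Conjecture 1.9]{vw} conjectured that the probability of rational cospectrality stays away from one in each fixed dimension. Theorem \ref{thm:main} implies this for large $n$. His formula for a fixed $Q$ is used in Lemma \ref{lem:index}. The passage to Haar-random matrices follows Lvov and Van Werde \cite{lvw}.

For random graphs, Wang and Zhao \cite{wz} excluded rational mates with a fixed denominator. Zhao \cite{zhao} allowed the entries of $Q$ to have denominators of size $o((n/\log n)^{1/10})$. We borrow their use of columns with disjoint supports in Lemma \ref{lem:irrational}. Abiad, Van de Berg and Simoens \cite{abs} counted the graphs to which one given switching method applies. Xiang \cite{xiang} recently proved that almost all graphs have no generalized mate. His treatment of large primes relies on $Q$ fixing the all-ones vector, and his theorem does not determine the rate. It does apply to entries in $\{0,1\}$, so neither result contains the other.

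Isotropic Krylov spaces appear as deterministic obstructions in \cite[Theorem 2.8]{vw2}, and a Krylov sequence modulo two is exposed step by step in \cite{xiang}. What we add in Lemma \ref{lem:krylov} is a probability bound for every prime power that is uniform in the dimension.

The exchange of limits requires that the discriminant of $X_k$ is rarely divisible by the square of a large prime. The relevance of such primes was discovered by Wang and Yu \cite{wy}. For polynomials with independent coefficients, the corresponding estimate is due to Bhargava, Shankar and Wang \cite{bsw}. We prove the version for symmetric matrices that we need. It follows Bhargava's strategy \cite{bhargava} of replacing a condition modulo $p^2$ by a condition of codimension two modulo $p$; we make the replacement with Hecke's theorem on the different. The dictionary between symmetric matrices and ideals is classical, see \cite{wood,bg}, and square roots of the inverse different are related to symmetric matrices in \cite{swaminathan}. Our count of lattices with a short vector is a version of the cusp estimates of Bhargava and Gross \cite{bg} and Siad \cite{siad}.

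\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
From now on $n\geq5$. Let $\mu$ be the Haar probability measure on $\Sym_n(\widehat\Z)=\prod_p\Sym_n(\Z_p)$. For an event given by finitely many congruences, the probability under $X_k$ converges to the $\mu$-measure. We write $e_1,\ldots,e_n$ for the standard basis.

\subsection{Reduction to frames}
\begin{definition}
A \emph{frame} $F$ is a set of $n$ pairwise orthogonal primitive vectors $y_1,\ldots,y_n\in\Z^n$, each taken up to sign, whose norms $m_i=y_i^\T y_i$ all have the same squarefree part $c$. Its \emph{height} is $\max_im_i$. It is \emph{rational} if $c=1$ and \emph{trivial} if it is the standard basis. Let $Q_F$ be the orthogonal matrix with columns $y_i/\sqrt{m_i}$, defined up to the order and signs of the columns. A matrix $X$ \emph{admits} $F$ if $Q_F^\T XQ_F$ is integral. We write $\cF(X)$ for the set of nontrivial frames that $X$ admits.
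\end{definition}

To admit $F$ means that $y_i^\T Xy_j\equiv0$ modulo the integer $\sqrt{m_im_j}$ for all $i,j$. This also makes sense over $\widehat\Z$. If $X$ admits $F$ then so do its powers, whence
\begin{equation}\label{eq:moments}
y_i^\T X^jy_i\equiv0\pmod{m_i}\qquad\text{for all }j\geq0.
\end{equation}

Call $X\in\Sym_n(\Z)$ \emph{generic} if its characteristic polynomial has Galois group $S_n$. The variety of complex symmetric matrices with an ordered list of distinct eigenvalues is irreducible, since it is the image of an open subset of $\mathrm{SO}_n(\C)\times\C^n$. Hence the symmetric matrix with indeterminate entries has Galois group $S_n$. By Hilbert's irreducibility theorem in its density form \cite{cohen}, $X_k$ is generic with probability tending to one.

\begin{lemma}\label{lem:dichotomy}
Let $X$ be generic. Then $F\mapsto Q_F^\T XQ_F$ is a bijection from $\cF(X)$ to the mates of degree less than $2^{n-1}$, taken up to signed permutations. The degree is one if $F$ is rational and two otherwise. Every other mate has degree $2^{n-1}$ and is not obtained from any orthogonal matrix over a solvable extension of $\Q$.
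\end{lemma}
\begin{proof}
Let $Y\in\Sym_n(\Z)$ have the same spectrum as $X$, and let $\mathcal Q$ be the set of complex orthogonal $Q$ with $Q^\T XQ=Y$. Let $\Pi_1,\ldots,\Pi_n$ be the spectral projections of $X$. The group $V=\F_2^n$ acts simply transitively on $\mathcal Q$, with $v$ acting as left multiplication by $\sum_i(-1)^{v_i}\Pi_i$. After a base point $Q_0$ is chosen, the absolute Galois group of $\Q$ acts on $\mathcal Q$ through a subgroup $G\subseteq V\rtimes S_n$ that surjects onto $S_n$. It preserves $\det Q$, so $G\subseteq V_0\rtimes S_n$, where $V_0$ is the even-weight subspace. The intersection $G\cap V$ is stable under $S_n$. It therefore equals $V_0$ or lies in $\langle\one\rangle$.

In the first case $G=V_0\rtimes S_n$ acts faithfully on each of its orbits, and these have size $2^{n-1}$. So the entries of any $Q\in\mathcal Q$ generate a field of degree $2^{n-1}$ with nonsolvable Galois closure.

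In the second case $G$ defines a cocycle $v\colon S_n\to V/\langle\one\rangle$. We claim that it is a coboundary. For $\tau=(i\,j)$, the relation $v(\tau)+\tau v(\tau)=0$ gives $v(\tau)_i=v(\tau)_j$. If $\sigma=(a\,b)$ is disjoint from $\tau$, then $\sigma\tau=\tau\sigma$ gives
\[
\bigl(v(\tau)_a+v(\tau)_b\bigr)(e_a+e_b)=\bigl(v(\sigma)_i+v(\sigma)_j\bigr)(e_i+e_j)\quad\text{in }V/\langle\one\rangle.
\]
Both coefficients vanish because $n\geq5$. Hence $v(\tau)\in\{0,e_i+e_j\}$. We can thus choose $w\in V$ with $v(\tau)=w+\tau w$ for all adjacent transpositions, which proves the claim.

After changing the base point, $Q_0$ is fixed up to sign by the Galois group. So $Q_0=M/\sqrt c$ with $M$ rational and $c$ a squarefree integer. Since $M^\T M=c\,\mathrm{Id}$, we have $c>0$ and $Q_0=Q_F$ for a frame $F$. Finally, $V/\langle\one\rangle$ has no nonzero $S_n$-invariant vector, so $\pm Q_0$ are the only elements of $\mathcal Q$ fixed up to sign. This shows that $Y$ determines $F$, that $Y$ is a mate exactly when $F$ is nontrivial, and that $\mathcal Q$ has a rational element exactly when $c=1$.
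\end{proof}

The following exchange of limits is proved in Section \ref{sec:exchange}.

\begin{proposition}\label{prop:exchange}
For fixed $n\geq5$, the law of $\cF(X_k)$ converges in total variation to the law of $\cF(X)$ under $\mu$.
\end{proposition}

It remains to study $\cF(X)$ under $\mu$ as $n$ grows.

\subsection{Frames of large height}
\begin{lemma}\label{lem:krylov}
Let $p$ be a prime, $\nu\geq1$ and $a=\lceil\nu/2\rceil$. For every $y\in\Z_p^n\setminus p\Z_p^n$,
\[
\mu\bigl(y^\T X^jy\equiv0\bmod p^\nu\text{ for all }j\geq0\bigr)\leq\binom{n+a-1}{a}p^{-n\nu/2}\cdot
\begin{cases}1&\nu\text{ even},\\ 2/p&\nu\text{ odd}.\end{cases}
\]
\end{lemma}
\begin{proof}
Let $E$ be the event in question and put $L=\Z_p^n$. Starting with $y_1=y$, we construct vectors such that $U_i=\Z_py_1+\cdots+\Z_py_i$ is a direct summand of $L$ of rank $i$. Given $U_i$, choose a complement spanned by standard basis vectors according to a fixed rule, and write
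\[
Xy_i=w_i+p^{b_i}y_{i+1}
\]
with $w_i\in U_i$ and with $y_{i+1}$ primitive in the complement.

The vectors $Xy_1,\ldots,Xy_{i-1}$ determine $y_1,\ldots,y_i$. Conditionally on them, $X$ is uniform on a coset of the group of symmetric matrices that annihilate $U_{i-1}$. Evaluation at $y_i$ maps this group onto $U_{i-1}^\perp$, as one sees by writing the bilinear form $X$ in a basis that extends $y_1,\ldots,y_i$. So $Xy_i$ is conditionally uniform on a coset of $U_{i-1}^\perp$. In particular, $b_i$ is almost surely finite for $i\leq n/2$, and we only need these steps.

Put $s_i=b_1+\cdots+b_{i-1}$ and $h_i=\nu-2s_i$. By induction, $p^{s_i}U_i\subseteq\Z_p[X]y$. On $E$, all inner products in $\Z_p[X]y$ vanish modulo $p^\nu$. If $s_i<a$, then $h_i\geq1$, so $U_i$ is totally isotropic modulo $p$ and $i\leq n/2$. Hence on $E$ there is an $r\leq n/2$ with $s_r<a\leq s_{r+1}$. Define the \emph{type}
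\[
(g_1,\ldots,g_r)=(b_1,\ldots,b_{r-1},a-s_r).
\]
Its entries are nonnegative, they sum to $a$, and the last one is positive. There are at most $\binom{n+a-1}{a}$ types.

Fix a type. If $E$ occurs with this type, then for each $i\leq r$ the vector $z=Xy_i$ satisfies:
\begin{enumerate}
\item[(i)] $y_i^\T z\equiv0\bmod p^{h_i}$;
\item[(ii)] $z\in U_i+p^{g_i}L$, say $z=w+p^{g_i}y'$ with $w\in U_i$;
\item[(iii)] if $i<r$, then $U_i+\Z_py'$ is totally isotropic modulo $p$.
\end{enumerate}
We bound these probabilities in turn, conditionally on the earlier steps.

The scalar $y_i^\T z$ is uniform in $\Z_p$, so (i) has probability $p^{-h_i}$. Given this scalar, $z$ is uniform on a coset of $U_i^\perp$. The image of $U_i^\perp$ in $L/(U_i+p^{g_i}L)$ has at least $p^{g_i(n-i)}/p^{g_ii}$ elements. So (ii) has probability at most $p^{-g_i(n-2i)}$.

Now let $i<r$, and condition also on $z$ modulo $p^{g_i}U_i^\perp$. Modulo $U_i$, the vector $y'$ is then a fixed vector plus a uniform element of $U_i^\perp$. Let bars denote reduction modulo $p$. If (iii) is possible at all, then the class of $y'$ is uniform in $\overline U_i^\perp/\overline U_i$, and (iii) requires it to be isotropic. This quotient is nondegenerate of dimension $n-2i\geq2$. So (iii) has probability at most $2/p$: for odd $p$ we count the zeros of a nonzero quadratic form, and for $p=2$ the bound is trivial.

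Put $\epsilon=2a-\nu\in\{0,1\}$. Then $h_i=2(g_i+\cdots+g_r)-\epsilon$, so
\[
\sum_{i=1}^r\bigl(h_i+g_i(n-2i)\bigr)=na-\epsilon r.
\]
Each type thus contributes at most $p^{-na+\epsilon r}(2/p)^{r-1}$. For $\epsilon=0$ this is at most $p^{-n\nu/2}$. For $\epsilon=1$ it equals $p^{-n\nu/2}\,2^{r-1}p^{1-n/2}$, which is at most $p^{-n\nu/2}(2/p)^{n/2-1}\leq p^{-n\nu/2}(2/p)$.
\end{proof}

\begin{proposition}\label{prop:height}
There is an absolute constant $C$ such that, for all $n\geq5$ and $H\geq1$,
\[
\mu(X\text{ admits a frame of height}>H)\leq C^n\bigl(H^{-1/2}+n^{-1/2}\bigr)^{n-2}.
\]
\end{proposition}
\begin{proof}
On this event, \eqref{eq:moments} holds for a primitive $y\in\Z^n$ of norm $m>H$. Write $m=cd^2$ with $c$ squarefree, and let $\tau_n$ be the $n$-fold divisor function. The binomial coefficients in Lemma \ref{lem:krylov} multiply to $\tau_n(cd)\leq\tau_n(c)\tau_n(d)$. Distinct primes are independent, so for fixed $y$ the probability of \eqref{eq:moments} is at most
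\begin{equation}\label{eq:oney}
m^{-n/2}\,\tau_n(d)\prod_{p\mid c}\frac{2n}{p}.
\end{equation}

An integer in $[0,m]$ is a sum of two squares in $O(m^{1/4})$ ways. Moreover,
\[
\#\{z\in\Z^{n-2}:z^\T z\leq m\}\leq\exp(n)\Bigl(\sum_{t\in\Z}\exp(-nt^2/m)\Bigr)^{n-2}\leq\exp(n)\bigl(1+\sqrt{\pi m/n}\bigr)^{n-2}.
\]
So the number of vectors of norm $m>H$ is at most $C_1^nm^{n/2-3/4}(H^{-1/2}+n^{-1/2})^{n-2}$, with $C_1$ absolute. Multiply by \eqref{eq:oney} and sum over $c$ and $d$. The claim follows because
\[
\sum_{d\geq1}\frac{\tau_n(d)}{d^{3/2}}\cdot\prod_p\Bigl(1+\frac{2n}{p^{7/4}}\Bigr)\leq\zeta(3/2)^n\exp\bigl(2n\zeta(7/4)\bigr).\qedhere
\]
\end{proof}

\subsection{Frames of bounded height}
An integer vector of norm at most $H$ is a sum of at most $H$ vectors $\pm e_l$. There are hence at most $(2n+1)^H$ such vectors.

\begin{lemma}\label{lem:irrational}
For fixed $H$, the $\mu$-probability that $X$ admits an irrational frame of height at most $H$ is at most $(2n+1)^{Hn}\,2^{-n^2/(2H^4)}$.
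\end{lemma}
\begin{proof}
There are at most $(2n+1)^{Hn}$ such frames. Fix one, and a prime $p\mid c$. The nonzero entries of $Q_F$ have absolute value at least $H^{-1/2}$, so each row and column contains at most $H$ of them. We can therefore select $\rho\geq n/H^2$ of the $y_i$ with disjoint supports. They are primitive, hence linearly independent modulo $p$. If $X$ admits $F$, then $y_i^\T Xy_j\equiv0\bmod p$ for all selected $i,j$. This has probability $p^{-\rho(\rho+1)/2}$.
\end{proof}

For a rational frame put $L_F=Q_F\Z^n$. This lattice is self-dual. Its unit vectors are the columns of $Q_F$ up to sign, so it determines $F$. For a finite set $\cS$ of nontrivial rational frames define
\[
\Lambda(\cS)=\Z^n+\sum_{F\in\cS}L_F,\qquad\ind(\cS)=[\Lambda(\cS):\Z^n].
\]
We call $\ind(\cS)$ the \emph{index}, and write $\ind(F)$ if $\cS=\{F\}$. The dual lattice of $\Lambda(\cS)$ is $\Lambda(\cS)^\#=\Z^n\cap\bigcap_FL_F$. The group $\Lambda(\cS)/\Z^n$ is generated by at most $\log_2\ind(\cS)$ columns of the matrices $Q_F$, and the denominator of every column divides $\ind(\cS)$.

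\begin{lemma}\label{lem:index}
A rational frame $F$ is admitted with $\mu$-probability at most $\ind(F)^{-n/2}$. If $\ind(F)$ is prime, the probability equals $\ind(F)^{-n}$.
\end{lemma}
\begin{proof}
Let $\ell$ be the least common denominator of the entries of $Q_F$, and let $d_1\mid\cdots\mid d_n$ be the Smith invariants of $\ell Q_F$. By \cite[Corollary 1.5 and Lemma 2.6]{vw}, we have $d_id_{n+1-i}=\ell^2$ and the probability is
\[
\prod_{i\leq n/2}\ \prod_{j=i}^{n-i}\frac{d_id_j}{\ell^2}=\prod_{i\leq n/2}\Bigl(\frac{\ell}{d_i}\Bigr)^{-(n+2-2i)}.
\]
Also $\ind(F)=\prod_{i\leq n/2}\ell/d_i$. The integers $\ell/d_i$ and the exponents $n+2-2i$ are both non-increasing, and the exponents have mean at least $n/2$. Chebyshev's sum inequality gives the first claim. If the index is prime, only the factor $i=1$ differs from one.
\end{proof}

\begin{proposition}\label{prop:finite}
Fix $D\geq2$ and put $J=(D+1)^3$. With $\mu$-probability $1-O_D((D+1)^{-n})$, every frame in $\cF(X)$ is rational and has index at most $J$.
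\end{proposition}
\begin{proof}
Choose $H$ large in terms of $D$. By Proposition \ref{prop:height} and Lemma \ref{lem:irrational}, we need only consider rational frames of height at most $H$.

Let such a frame have index $d$, and choose columns $x_1,\ldots,x_t$ with $t\leq\log_2d$ that generate $\Lambda=\Z^n+L_F$ modulo $\Z^n$. They determine $\Lambda$, hence $\Lambda^\#=\Z^n\cap L_F$, and hence $L_F=\Lambda^\#+\sum_i\Z x_i$. So there are at most $(2n+1)^{H\log_2d}$ such frames. By Lemma \ref{lem:index}, those with $d>J$ contribute at most
\[
\sum_{d>J}d^{\,H\log_2(2n+1)-n/2}\leq J^{-n/3}
\]
for all large $n$.
\end{proof}

\subsection{Inclusion--exclusion}
\begin{lemma}\label{lem:poly}
Fix $d\geq2$. A set $\cS$ of nontrivial rational frames with $\ind(\cS)=d$ has $O_d(1)$ elements. For each $t\geq1$ there is a polynomial $A_{d,t}$ with rational coefficients such that, for all $n$,
\[
\sum_{\#\cS=t,\ \ind(\cS)=d}\mu\bigl(\cS\subseteq\cF(X)\bigr)=A_{d,t}(n)\,d^{-n}.
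\]
\end{lemma}
\begin{proof}
The \emph{support} of $\cS$ is the set of coordinates at which some vector of $\Lambda(\cS)$ is not integral. A unit vector in $d^{-1}\Z^n$ has at most $d^2$ nonzero entries, so the support has size $s\leq d^2\log_2d$. If $l$ is outside the support, then $e_l\in\Lambda(\cS)^\#\subseteq L_F$, so $e_l$ belongs to every $F\in\cS$. Thus each $Q_F$ is the identity outside the support. On a given support, $\cS$ is described by a set $\cS_0$ of frames in dimension $s$ of height at most $d^2$. There are finitely many possibilities for $\cS_0$, and they do not depend on $n$.

Split $X$ into blocks according to the support. Then $\cS\subseteq\cF(X)$ if and only if two independent conditions hold. The $s\times s$ block must admit all frames of $\cS_0$; this has a rational probability $\pi(\cS_0)$. Each of the $n-s$ columns of the off-diagonal block must lie in $\Lambda(\cS_0)^\#\otimes\widehat\Z$; this has probability $d^{-(n-s)}$. We obtain
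\[
A_{d,t}(n)=\sum_s\binom ns d^s\sum_{\cS_0}\pi(\cS_0),
\]
where $\cS_0$ runs over the sets in dimension $s$ with $t$ elements, index $d$ and full support.
\end{proof}

\begin{lemma}\label{lem:23}
The sets of index two are the nonempty subsets of the pairs of frames given by $Q_S$ and $Q_S'$. Each of these two frames is admitted exactly when \eqref{eq:switch} holds. The sets of index three are singletons, and there are $4\binom n3+32\binom n6$ of them.
\end{lemma}
\begin{proof}
A unit vector with denominator two has four entries $\pm1/2$. So index two means $\Lambda=\Z^n+\Z\cdot\frac12\one_S$ for a set $S$ of size four. The non-integral unit vectors of $\Lambda$ are the vectors $\frac12(\one_S-2u)$, with $u$ the indicator of a subset of $S$. They form exactly two orthogonal bases of $\Q^S$ up to sign, according to the parity of that subset. These give $Q_S$ and $Q_S'$.

For either frame, integrality of the off-diagonal block says that $X\one_S$ is even outside $S$. Integrality of the block on $S$ says that
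\[
\one_S^\T X\one_S-2(u+u')^\T X\one_S\equiv0\pmod4
\]
for all $u,u'$ of the given parity. Equivalently, $\one_S^\T X\one_S\equiv0\bmod4$ and $X\one_S$ is constant modulo two on $S$. This is \eqref{eq:switch}.

The primitive vectors of norm nine have the shapes $(2,2,1)$, $(2,1^5)$ and $(1^9)$, up to signs. So index three means $\Lambda=\Z^n+\Z\cdot\frac13v$, where $v\in\{0,\pm1\}^n$ has weight $w\in\{3,6,9\}$ and is unique up to sign. Let $x,x'$ be non-integral columns of two frames in $\Lambda$. After a change of sign, $z=x'-x$ is integral. Comparing norms gives $2x^\T z\in\Z$, while $3x^\T z\in\Z$. Hence $z\in\Lambda^\#$, and the lattices $\Lambda^\#+\Z x$ and $\Lambda^\#+\Z x'$ of the two frames agree. So $\Lambda$ contains at most one nontrivial frame.

For $w=3$ and $w=6$, the reflection $\mathrm{Id}-2vv^\T/w$ supplies one. For $w=9$ there is none, since $\pm v/3$ are then the only non-integral unit vectors of $\Lambda$. There are $2^{w-1}\binom nw$ choices of $\pm v$.
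\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:dichotomy} and Proposition \ref{prop:exchange}, the limits exist, and
\[
p_n=\mu\bigl(\cF(X)\neq\emptyset\bigr),\qquad p_n^{\mathrm{rat}}=\mu\bigl(\cF(X)\text{ contains a rational frame}\bigr).
\]
Fix $D$, let $J=(D+1)^3$, and let $\cF_J$ be the set of rational frames in $\cF(X)$ of index at most $J$. By Proposition \ref{prop:finite}, both limits equal $\mu(\cF_J\neq\emptyset)+O_D((D+1)^{-n})$. Put
\[
Z=\sum_{\substack{\emptyset\neq\cS\subseteq\cF_J\\ \ind(\cS)\leq D}}(-1)^{\#\cS+1},\qquad
W=\#\{\cS\subseteq\cF_J:D<\ind(\cS)\leq DJ\}.
\]
If $\ind(\cF_J)\leq D$, then $Z$ is the indicator of $\cF_J\neq\emptyset$.

Suppose instead that $\ind(\cF_J)>D$. Adding one frame of $\cF_J$ to a set multiplies its index by at most $J$. So every subset of $\cF_J$ of index at most $D$, including the empty set, is contained in a set counted by $W$. Each set counted by $W$ has $O_D(1)$ subsets, by Lemma \ref{lem:poly}. Hence $W\geq1$ and $|Z-1|=O_D(W)$.

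It follows that $\mu(\cF_J\neq\emptyset)=\mathbb E_\mu Z+O_D(\mathbb E_\mu W)$. Lemma \ref{lem:poly} now gives \eqref{eq:expansion}, with $P_d=\sum_t(-1)^{t+1}A_{d,t}$. By Lemmas \ref{lem:index} and \ref{lem:23}, the only nonzero polynomials with $d\leq3$ are
\[
A_{2,1}=2\binom n4,\qquad A_{2,2}=\binom n4,\qquad A_{3,1}=4\binom n3+32\binom n6.\qedhere
\]
\end{proof}

\section{Proofs for the applications}\label{sec:proofappl}
\begin{proof}[Proof of Theorem \ref{thm:structure}]
Take $D=2$ in the preceding proof. Then $\mathbb E_\mu W=O(n^63^{-n})$, because $A_{3,1}$ has degree six and the terms with $d\geq4$ are exponentially smaller. Together with Proposition \ref{prop:finite}, this shows that with $\mu$-probability $1-O(n^63^{-n})$ the set $\cF(X)$ consists of rational frames and has index at most two. By Lemma \ref{lem:23} it is then empty, or it is the pair of frames belonging to a unique switching set. Now apply Proposition \ref{prop:exchange} and Lemma \ref{lem:dichotomy}.
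\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:generalized}]
Let $X$ be generic and let $Y=Q^\T XQ$ be a mate with $Q\one=\one$. The vectors $X^j\one$ with $0\leq j<n$ form a basis of $\Q^n$, and $Q^\T X^j\one=Y^j\one$. So $Q$ is rational. Thus $X$ has a generalized mate exactly when $\cF(X)$ contains a rational frame for which some choice of $Q_F$ fixes $\one$. The limit exists by Proposition \ref{prop:exchange}, and it is at most $p_n$. Since $Q_S\one=\one$, Theorem \ref{thm:structure} shows that it is at least $p_n-O(n^63^{-n})$.
\end{proof}

\section{Proof of Proposition \ref{prop:exchange}}\label{sec:exchange}
In this section $n\geq5$ is fixed, $N=n(n+1)/2$, and implied constants may depend on $n$. Write $f$ for the characteristic polynomial of $X$ and $\Delta(X)$ for its discriminant. We will deduce Proposition \ref{prop:exchange} from the following estimate.

\begin{proposition}\label{prop:tail}
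We have
\[
\lim_{M\to\infty}\limsup_{k\to\infty}\PP\bigl(p^2\mid\Delta(X_k)\text{ for some prime }p>M\bigr)=0.
\]
\end{proposition}

We use two published results. The first is \emph{Ekedahl's sieve} \cite{ekedahl}, \cite[Lemma 21]{ps}. Suppose that a system of integer polynomials defines a variety of codimension at least two in $\C^N$. Then the integer points that solve the system modulo some prime $p>M$ have upper density tending to zero as $M\to\infty$. The second is \emph{Hecke's theorem} \cite[Theorem 176]{hecke}: the class of the different of a number field is a square in its class group.

\subsection{Removing exceptional matrices}
Call a matrix over a field \emph{derogatory} if its minimal polynomial has degree less than $n$. Equivalently, it has an eigenspace of dimension at least two over the algebraic closure. Symmetric matrices of corank at least two have codimension three. So for an invertible symmetric $A$, the symmetric $B$ for which $A^{-1}B$ is derogatory have codimension at least two.

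Complex symmetric matrices with at most $n-2$ distinct eigenvalues also have codimension at least two. Indeed, the non-derogatory ones with a given characteristic polynomial are similar, hence orthogonally similar \cite[Chapter XI]{gantmacher}. They thus form a set of dimension at most $N-n$.

Fix $M>n$ and $\nu_0\geq1$. Call a possible value $X$ of $X_k$ \emph{regular} if:
\begin{enumerate}
\item[(a)] $X$ is generic;
\item[(b)] modulo each prime $p>M$, the matrix $X$ is non-derogatory and has at least $n-1$ distinct eigenvalues;
\item[(c)] $p^2\nmid\Delta(X)$ for $M<p\leq\sqrt k$;
\item[(d)] $p^{\nu_0}\nmid\Delta(X)$ for $p\leq M$.
\end{enumerate}
If (b) holds and a prime $p>M$ divides $\Delta(X)$, then Hensel's lemma gives a factorization
\begin{equation}\label{eq:hensel}
f(t)=\bigl((t-\lambda)^2-\delta\bigr)h(t)\quad\text{over }\Z_p,\qquad v_p(\delta)=v_p(\Delta(X)),
\end{equation}
where $h$ is separable modulo $p$ and $h(\lambda)$ is a unit.

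\begin{lemma}\label{lem:regular}
The quantity $\limsup_k\PP(X_k\text{ is not regular})$ tends to zero if we let $\nu_0\to\infty$ and then $M\to\infty$.
\end{lemma}
\begin{proof}
Condition (a) was treated before Lemma \ref{lem:dichotomy}. Ekedahl's sieve handles (b). For (d), note that $\{\Delta=0\}$ is a null set in $\Sym_n(\Z_p)$.

For (c), there are $O(p^{N-1})$ classes modulo $p$ with $p\mid\Delta$. Take one that satisfies (b) at $p$, and let $\lambda_0\in\Z$ lift the double eigenvalue. By \eqref{eq:hensel}, $p^2\mid\Delta$ is equivalent to $p^2\mid f(\lambda_0)$. Replacing $X$ by $X+pE$ changes $f(\lambda_0)$ by $-p\Tr(\adj(\lambda_0-X)E)$ modulo $p^2$. The adjugate is symmetric and nonzero modulo the odd prime $p$. So exactly a fraction $1/p$ of the lifts modulo $p^2$ have $p^2\mid\Delta$. When $p^2\leq k$, each class modulo $p^2$ has probability $O(p^{-2N})$. The total contribution is $O(\sum_{p>M}p^{-2})$.
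\end{proof}

\subsection{Passing to the maximal order}
Let $f$ be the characteristic polynomial of a regular matrix. Let $K=\Q(\theta)$ be the totally real field generated by a root, with ring of integers $\cO$ and different $\fd$. Put $q=[\cO:\Z[\theta]]$, so that $q^2\mid\Delta$. Let $\Sel(K)\subseteq K^\times/K^{\times2}$ be the group of classes whose principal ideal is a square. It is an extension of $\Cl(K)[2]$ by $\cO^\times/\cO^{\times2}$, so
\begin{equation}\label{eq:sel}
\#\Sel(K)=2^n\,\#\Cl(K)[2].
\end{equation}

\begin{lemma}\label{lem:fibre}
The number of matrices in $\Sym_n(\Z)$ with characteristic polynomial $f$ is $O_{M,\nu_0}(\#\Sel(K))$.
\end{lemma}
\begin{proof}
Such a matrix makes $\Q^n$ a line over $K$. Identify this line with $K$. The standard inner product becomes $\Tr(\beta xx')$ for some $\beta\in K^\times$, and $\Z^n$ becomes a self-dual $\Z[\theta]$-lattice $L$. The pair $(L,\beta)$ determines the matrix up to signed permutations. Changing the identification multiplies $\beta$ by an arbitrary square.

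Put $I=\cO L$, so that $qI\subseteq L\subseteq I$. Taking duals gives $I^\#\subseteq L\subseteq q^{-1}I^\#$, and hence $I^\#\subseteq I\subseteq q^{-1}I^\#$. Since $I^\#=(\beta\fd I)^{-1}$, the ideal $\mathfrak a=(\beta\fd I^2)^{-1}$ is integral and divides $q$. We have $q^2\leq(2nk)^{n(n-1)}$. By (c) and (d), $q$ therefore has a bounded number of prime factors, counted with multiplicity. So there are boundedly many choices for $\mathfrak a$. Each leaves at most $\#\Sel(K)$ choices for $\beta$ modulo squares, and $\mathfrak a$ and $\beta$ determine $I$.

It remains to bound the number of choices for $L\otimes\Z_p$ at each $p\mid q$. For $p\leq M$, the $p$-part of $I/qI$ has bounded order. For $p>M$, the factorization \eqref{eq:hensel} splits $L\otimes\Z_p$ into two orthogonal self-dual summands. The summand for $h$ agrees with that of $I$, because $\Z_p[t]/(h)$ is a maximal order. The other is a self-dual lattice in a quadratic plane over $\Q_p$, with $p$ odd.

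If the plane is anisotropic, this lattice is unique: it consists of the vectors of integral norm. If the plane is hyperbolic, its self-dual lattices are $p^i\Z_pu+p^{-i}\Z_pu'$, with $i\in\Z$ and $u,u'$ a fixed hyperbolic basis. At most $2v_p(q)+1$ of them lie between the corresponding summands of $qI$ and $I$.
\end{proof}

Call $\beta\in K^\times/K^{\times2}$ \emph{admissible} if $\beta\fd I^2=\cO$ for a fractional ideal $I$, and $\beta\notin\Q^\times f'(\theta)K^{\times2}$. We do not require $\beta$ to be totally positive.

\begin{lemma}\label{lem:admissible}
There are at least $\frac12\#\Sel(K)$ admissible classes.
\end{lemma}
\begin{proof}
By Hecke's theorem, the classes satisfying the first condition form a coset of $\Sel(K)$. Those that fail the second lie in one coset of the subgroup $\Gamma\subseteq\Sel(K)$ of classes with a rational representative. It suffices to show that $\Gamma$ is a proper subgroup.

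By genericity $K$ has no quadratic subfield, so $\Gamma$ embeds in $\Q^\times/\Q^{\times2}$. The classes of positive squarefree integers $c\equiv1\bmod4$ form a subgroup of $\Gamma$ of index at most eight. For these, $K(\sqrt c)/K$ is unramified at every place. Class field theory gives $\#\Gamma\leq8\,\#\Cl(K)[2]$, which is less than \eqref{eq:sel}.
\end{proof}

For admissible $\beta$, the lattice $I$ carries two integral symmetric forms
\[
A(x,x')=\Tr(\beta xx'),\qquad B(x,x')=\Tr(\beta\theta xx'),
\]
and $A$ is unimodular. In any basis, $A^{-1}B$ is the matrix of $\theta$, and the pair of Gram matrices determines $f$ and the class of $\beta$. The gain from passing to $I$ is the following:
\begin{equation}\label{eq:strong}
\text{if }p\mid q,\text{ then }A^{-1}B\text{ is derogatory modulo }p.
\end{equation}
Indeed, there is then a polynomial $g\in\Z[t]$ of degree less than $n$, nonzero modulo $p$, with $g(\theta)\in p\cO$. This element annihilates $I/pI$.

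\subsection{Counting the resulting lattices}
\begin{lemma}\label{lem:count}
Consider the pairs $(f,\beta)$ where $f$ is the characteristic polynomial of a regular matrix, $q$ has a prime factor greater than $\sqrt k$, and $\beta$ is admissible. There are $o(k^N)$ such pairs.
\end{lemma}
\begin{proof}
\emph{Reduced bases.} Give $I$ the Euclidean norm $|x|^2=\sum_\sigma|\sigma\beta|(\sigma x)^2$, with $\sigma$ running over the real embeddings. Its covolume is one. The roots of $f$ have absolute value at most $nk$, so
\[
|A(x,x')|\leq|x||x'|,\qquad|B(x,x')|\leq nk|x||x'|.
\]
Choose a basis with $|x_1|\leq\cdots\leq|x_n|$ and $\prod_i|x_i|\ll1$. Since $A$ is invertible, its upper left $i\times(n+1-i)$ block is nonzero. Hence $|x_i||x_{n+1-i}|\geq1$ for all $i$, and so these products are all $\asymp1$. We can therefore choose powers of two $s_1\leq\cdots\leq s_n$ with $s_i\asymp|x_i|$ and $s_is_{n+1-i}=1$.

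Consider the bases $x_j'=x_j+\sum_{i<j}c_{ij}x_i$ with integers $0\leq c_{ij}<s_j/s_i$. In each of them,
\begin{equation}\label{eq:box}
|A_{ij}|\leq Cs_is_j,\qquad|B_{ij}|\leq Ts_is_j,
\end{equation}
where $C\geq1$ depends only on $n$ and $T=Cnk$. Different bases give different pairs of Gram matrices, because the only automorphisms of $(I,A,B)$ are $\pm1$ and $x_1'=x_1$. So each pair $(f,\beta)$ accounts for at least $\prod_{i<j}s_j/s_i$ integer solutions of \eqref{eq:box}.

This multiplicity is the product of $s_is_j$ over all ordered pairs with $i+j>n+1$. The number of possible $A$ is $\ll$ the same product restricted to $i\leq j$. The number of pairs $(f,\beta)$ with a given sequence $s$ is hence
\[
\ll\prod_{i<j,\ i+j\leq n}s_is_j\cdot\prod_{i\leq j}\max(1,Ts_is_j).
\]
Write $s_i=T^{-t_i}$ and $m=\lfloor n/2\rfloor$. Then $t_1\geq\cdots\geq t_n$ and $t_{n+1-i}=-t_i$. The last bound equals $T^{N+\eta}$, where
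\begin{equation}\label{eq:eta}
\eta=\sum_{i=1}^m\bigl(\max(2t_i-1,0)-R_i\bigr),\qquad R_i=\sum_{j=i+1}^{n-i}\min(1,t_i+t_j).
\end{equation}

\emph{Constraints on the gaps.} Put $\delta_i=t_i-t_{i+1}=t_i+t_{n-i}$. We claim that for large $k$,
\begin{equation}\label{eq:gaps}
\delta_i\leq1\quad(1\leq i<n),\qquad\min(\delta_{m-1},\delta_m)\leq\tfrac12.
\end{equation}
Let $V_i$ be the rational span of $x_1,\ldots,x_i$, and take orthogonal complements with respect to $A$. If $t_i+t_j>1$, then both forms vanish on $V_i\times V_j$, by \eqref{eq:box}. So $\delta_i>1$ would give $\theta V_i\subseteq V_{n-i}^\perp=V_i$, contradicting the irreducibility of $f$.

Suppose next that $\delta_{m-1},\delta_m>1/2$. Put $r=\lfloor(n-1)/2\rfloor$. If $n$ is odd, then $r=m$ and $t_m=\delta_m>1/2$, so both forms vanish on $V_r\times V_r$. If $n$ is even, then $r=m-1$. In that case $A$ vanishes on $V_m\times V_m$, because $Cs_m^2<CT^{-1/2}<1$. Also $B$ vanishes on $V_r\times V_m$, because $t_{m-1}+t_m=\delta_{m-1}+\delta_m>1$. In both cases $V_r+\theta V_r$ lies in $V_m^\perp$, which has dimension $r+1$.

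For $\gamma\in V_r$, the successive requirements $\theta\gamma\in V_r,\ldots,\theta^{r-1}\gamma\in V_r$ thus impose at most one linear condition each. Choose a nonzero solution $\gamma$. The vanishing just described gives $\Tr(\beta\gamma^2\theta^j)=0$ for $0\leq j\leq n-2$; for even $n$ we use that $\gamma,\ldots,\theta^{m-1}\gamma\in V_m^\perp=V_m$. By Euler's formula for the dual of a power basis, $\beta\gamma^2$ is a rational multiple of $1/f'(\theta)$. This contradicts admissibility and proves \eqref{eq:gaps}.

\emph{The exponent.} For $i<j\leq n-i$ we have $t_i+t_j=t_j-t_{n+1-i}\geq\delta_j$. Therefore
\[
R_i\geq\sum_{j=i+1}^{n-i}\delta_j=2t_i-\delta_i\geq\max(2t_i-1,0),
\]
and no summand in \eqref{eq:eta} is positive.

We improve this for $i=1$. Choose $l\in\{m-1,m\}$ with $\delta_l\leq1/2$. Use $t_1+t_j\geq\delta_{j-1}$ for $2\leq j\leq l$, and $t_1+t_j\geq\delta_j$ for $j>l$. This gives $R_1\geq2t_1-\delta_l\geq2t_1-1/2$. The term $j=2$ alone gives $R_1\geq\min(1,t_1)$. Together these show that $\eta\leq-\min(t_1,1/2)$. So each sequence $s$ accounts for $O(T^N\max(s_1,T^{-1/2}))$ pairs.

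\emph{Summation.} Write $s_1=2^{-a}$. There are at most $(a+1)^n$ sequences for each $a$, and $a=O(\log T)$ by \eqref{eq:gaps}. For fixed $a_0$, the pairs with $a\geq a_0$ therefore number
\[
\ll k^N\Bigl(\sum_{a\geq a_0}(a+1)^n2^{-a}+o(1)\Bigr).
\]
For $a<a_0$, the unimodular matrix $A$ lies in a fixed finite set and the entries of $B$ are $O_{a_0}(k)$. By \eqref{eq:strong}, $A^{-1}B$ is derogatory modulo a prime greater than $\sqrt k$. Ekedahl's sieve leaves $o(k^N)$ choices of $B$. Now let $a_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tail}]
Let $X$ be regular and suppose that $p^2\mid\Delta(X)$ for some $p>M$. Then $p>\sqrt k$ by (c). In \eqref{eq:hensel} we have $p^2\mid\delta$, so $\Z[\theta]$ is not maximal at $p$ and $p\mid q$. By Lemmas \ref{lem:fibre} and \ref{lem:admissible}, the number of such $X$ is at most a constant times the number of pairs in Lemma \ref{lem:count}. It is thus $o(k^N)$ for fixed $M$ and $\nu_0$. Lemma \ref{lem:regular} completes the proof.
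\end{proof}

\subsection{From square factors to heights}
For rational frames, the next lemma goes back to \cite{wy}; see also \cite[Theorem 2.1]{vw2}.

\begin{lemma}\label{lem:prime}
If $X\in\Sym_n(\Z)$ admits a frame and the prime $p$ divides one of its norms $m_i$, then $p^2\mid\Delta(X)$.
\end{lemma}
\begin{proof}
Suppose not. Then $R=\Z_p[t]/(f)$ is a maximal order, so $\Z_p^n$ is a free $R$-module of rank one. Identify it with $R$. The inner product is perfect and $R$ acts by self-adjoint maps. Hence \eqref{eq:moments} says that $y_i^2\in m_iR$ for every $i$. Since $R$ is integrally closed and $y_i\notin pR$, no $m_i$ is divisible by $p^2$. So $p\mid c$, and every $m_i$ has valuation one.

Each $y_i$ is now nilpotent in $R/pR$. The nilradical of $R/pR$ lies in the kernel of the trace form, so its dimension is at most $v_p(\Delta(X))\leq1$. Hence $p^{n-1}$ divides $\det(y_1,\ldots,y_n)$. But the square of this determinant is $\prod_im_i$, which has valuation $n<2(n-1)$.
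\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exchange}]
We first show that
\begin{equation}\label{eq:tight}
\lim_{H\to\infty}\limsup_{k\to\infty}\PP(X_k\text{ admits a frame of height}>H)=0.
\end{equation}
By Proposition \ref{prop:tail} and Lemma \ref{lem:prime}, it suffices to treat frames whose norms have no prime factor above a fixed $M$.

Let $E_{p,\nu}$ be the set of $X\in\Sym_n(\Z_p)$ for which some primitive $y\in\Z_p^n$ has $y^\T X^jy\equiv0\bmod p^\nu$ for all $j\geq0$. This is a congruence condition. Given $\nu$, if $H$ is large enough then any matrix admitting one of the remaining frames lies in $E_{p,\nu}$ for some $p\leq M$. The sets $E_{p,\nu}$ decrease with $\nu$. By compactness, a matrix in their intersection has a nonzero $y$ with $y^\T X^jy=0$ for all $j$. This forces $\Delta(X)=0$: otherwise $X$ has an orthonormal eigenbasis over $\overline\Q_p$, and Vandermonde's determinant gives $y=0$. So $\mu(E_{p,\nu})\to0$, which proves \eqref{eq:tight}.

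There are finitely many frames of height at most $H$, and each is admitted under a congruence condition. So the part of $\cF(X_k)$ of height at most $H$ converges in total variation to its counterpart under $\mu$. In particular, the $\mu$-probability of a frame with height in $(H,H']$ is bounded, for every $H'$, by the limit superior in \eqref{eq:tight}. Frames of height greater than $H$ are thus negligible for both laws as $H\to\infty$.
\end{proof}

\end{document}
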